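# The Worst-Case Complexity of Convex Piecewise Linear Minimization by Signature Reflection

Claude

*Autonomous unpublished manuscript*

**Keywords** Abs-normal form, Reflection method, Linear independence kink qualification, Hyperplane arrangements, Halving lines

**Abstract** The reflection method of Fiege, Walther and Griewank minimizes a piecewise linear model with a proximal term over one polyhedron, reverses all active signs, and repeats. We study its number of steps in exact arithmetic on convex problems with $n$ variables and $s$ non-nested absolute values that satisfy the linear independence kink qualification. For $s\ge n\ge2$, the worst case is $(2s/n)^{\Theta(n)}$, and exponentially many steps occur for data of polynomial encoding length. In each fixed dimension, the worst case lies between $\Omega(s^{n-1})$ and $O(s^n)$. In the plane, it is $O(s^{4/3})$, and for even $s$ it is at least the maximal number of halving lines of $s$ points.

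## 1 Introduction

A piecewise linear function in abs-normal form [8] comes with a decomposition of its domain into polyhedra. It can therefore be minimized by a sequence of quadratic programs, provided one has a rule for choosing the next polyhedron. Fiege, Walther and Griewank [6] give two such rules. Their solver PLMin computes a descent direction from a bundle of gradients. Their Algo. 5 simply moves to the polyhedron opposite the current one. This reflection needs no direction-finding problem, and it is justified under the linear independence kink qualification (LIKQ) of [9].

In [6], reflection is tested on a Chebyshev–Rosenbrock function. For $n=20$ it enters 419438 polyhedra, a small fraction of the $2^{39}$ possible signatures. That function is nonconvex and its absolute values are nested, so a long run is not surprising. We ask how long the method can run when both difficulties are removed, that is, for a positively weighted sum of absolute values of affine functions. We know of no earlier bound for this case beyond counting polyhedra.

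After fixing notation in Sect. 2, we show in Sect. 3 that convexity does not prevent exponential runs. We determine the logarithm of the worst case up to a constant factor for all $s\ge n\ge 2$. For fixed $n$, we construct runs of length $\Omega(s^{n-1})$, which is within a factor $O(s)$ of the number of polyhedra. In Sect. 4 we show that the planar method visits only $O(s^{4/3})$ of the up to $\Theta(s^2)$ polyhedra, and that bounding its run time includes the halving line problem.

Reflection resembles the switch-all rule of policy iteration. That rule is exponential on abstract cube orientations by Schurr and Szabó [12], see also [7], and on Markov decision processes by Fearnley [5]. These results concern different iterations, but Sect. 3.2 borrows from [12] the idea of gluing copies of a run while two extra signs alternate. The reversal of a run by a tilted hyperplane goes back to Klee and Minty [10]. A different walk through the cells of an arrangement is studied in [2]. Our planar upper bound adapts the convex chain argument of Dey [4]. The new difficulty there is that the iterates can reverse direction and spiral around the minimizer.

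## 2 Notation and Background

We consider objectives

$$f(x)=\frac q2\|x\|^2-c(x)+\sum_{i=1}^s w_i|z_i(x)|,\qquad x\in\mathbb R^n, \tag{1}$$

with $q>0$, $w_i>0$ and affine functions $c,z_i$. These are the proximal subproblems of [6] whose abs-normal form has $L=0$ and positive $J$. The hyperplanes $z_i=0$ are called *kinks*. We assume LIKQ: at every point, the gradients of the vanishing $z_i$ are linearly independent. A signature $\sigma\in\{-1,1\}^s$ defines the open polyhedron $P_\sigma=\{x:\sigma_iz_i(x)>0\text{ for all }i\}$.

The following is [6, Algo. 5] with exact arithmetic and zero tolerance.

**Algorithm 1 (Reflection)**

*Precondition:* $P_0=P_{\sigma^0}\neq\emptyset$. For $k=1,2,\dots$

1. Compute the minimizer $x_k$ of $f$ on $\overline P_{k-1}$.
2. If $k>1$ and $x_k=x_{k-1}$, stop.
3. Obtain $\sigma^k$ from $\sigma^{k-1}$ by reversing the signs in $\mathcal A_k=\{i:z_i(x_k)=0\}$. Set $P_k=P_{\sigma^k}$.

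Let $T$ be the number of distinct iterates. We write $R(n,s)$ for the maximum of $T$ over all starting polyhedra and all problems (1) that satisfy LIKQ and have at most $s$ kinks. Adding variables that occur in no kink shows that $R$ is nondecreasing in $n$.

**Lemma 1**

*i) The point $x_k$ is the unique minimizer of $f$ on the cone $K_k=\{x:\sigma_i^{k-1}z_i(x)\ge0,\ i\in\mathcal A_k\}$.*

*ii) One has $f(x_1)>\dots>f(x_T)=\min f$ and $T\le\sum_{j=0}^n\binom sj$. In particular, $R(n,s)\le(es/n)^n$ for $s\ge n$.*

*Proof* The sets $K_k$ and $\overline P_{k-1}$ agree near $x_k$, so i) follows from strict convexity. By LIKQ, $P_k$ is nonempty and $x_k\in\overline P_k$. Hence the values decrease strictly until the method stops. By i), the set $\mathcal A_k$ determines $x_k$, and it has at most $n$ elements. This bounds $T$.

The last iterate is minimal on two opposite cones. In coordinates that include the active $z_i$, its directional derivative is a sum of univariate functions. Each of them is then nonnegative on both half-axes, so $x_T$ is optimal. □

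## 3 Lower Bounds for the Reflection Method

### 3.1 Tracks

All our examples have small $q$ and $w_i$, so that the method essentially maximizes $c$. Let $\mathcal H$ be a family of affine functions whose zero sets are distinct hyperplanes forming a locally finite arrangement. We identify a function with its hyperplane when convenient.

A point $x$ is *regular* if exactly $n$ members of $\mathcal H$ vanish there, their gradients form a basis, and all $n$ *multipliers* in

$$\nabla c=\sum_{H(x)=0}\lambda_H(x)\nabla H$$

are nonzero. We put $\lambda_H(x)=0$ if $H(x)\neq0$. The *forward sign* of $H$ at $x$ is $\operatorname{sign}\lambda_H(x)$ if $H(x)=0$, and the *backward sign* is then its opposite. If $H(x)\ne0$, both signs equal $\operatorname{sign}H(x)$. These signs define the forward and the backward polyhedron of $x$. On their closures, $x$ is the unique minimizer and the unique maximizer of $c$, respectively.

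A *track* for $c$ is a sequence of regular points in which the forward signs of each point are the backward signs of the next. The objective $c$ increases strictly along a track, and the reversed sequence is a track for $-c$.

**Lemma 2** *If at most $s$ members of $\mathcal H$ vanish at points of a track of length $T$, then $R(n,s)\ge T$.*

*Proof* Delete the other members. The track property now consists of finitely many strict inequalities, so it survives a small perturbation of the hyperplanes into general position. Let the $z_i$ be the perturbed functions. They satisfy LIKQ.

For all sufficiently small $q$ and $w_i$, the gradient at $x_k$ of the quadratic piece of $f$ on the backward polyhedron is close to $-\nabla c$. Thus $x_k$ satisfies the KKT conditions on that polyhedron. Started in the backward polyhedron of $x_1$, Algo. 1 produces $x_1,\dots,x_T$. □

The same proof applies if the proximal term is centered at the starting point, as in [6].

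### 3.2 Exponentially Long Runs

Fix an even $m\ge2$ and put $\eta=1/(12(m+1))$. A track $x_1,\dots,x_T$ of even length with $0\le c(x_k)\le1$ is called *$\delta$-balanced* if there are numbers $\alpha_H\in\{-1,0,1\}$ such that

- (B1) $|H(x_1)|>\delta$ and $|H(x_T)|>\delta$ whenever $\alpha_H\ne0$;
- (B2) the function $F(x)=\sum_H\alpha_H\lambda_H(x)$ satisfies $(-1)^kF(x_k)\ge1/(m+1)$ for $1<k<T$.

**Lemma 3** *Let $0<\delta\le1/2$. A $\delta$-balanced track of length $T$ with $s$ hyperplanes in $\mathbb R^n$ yields an $\eta\delta$-balanced track of length $mT$ with $s+2m+1$ hyperplanes in $\mathbb R^{n+2}$.*

*Proof* We use coordinates $(x,y,u)$ and, at first, the objective $y$. With $e_j=(-1)^{j+1}/4$, the new hyperplanes are

$$\tilde H=H(x)+\alpha_Hu,\qquad A_j^\pm=y-j-e_jc(x)\pm\eta u\quad(1\le j\le m),\qquad B=u-\delta .$$

The new track has $m$ blocks. In block $j$, the component $x$ runs through the old track, forward for odd $j$ and backward for even $j$. At position $k$ in the block, $y$ and $u$ are determined by the equations in Tab. 1.

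| Position | Equations | Backward signs | Forward signs |
|---|---|---|---|
| $k=1$ | $A_j^+=B=0$ | $(-,-,+)$ | $(+,-,-)$ |
| $1<k<T$, even | $A_j^+=A_j^-=0$ | $(+,-,-)$ | $(-,+,-)$ |
| $1<k<T$, odd | $A_j^+=A_j^-=0$ | $(-,+,-)$ | $(+,-,-)$ |
| $k=T$ | $A_j^-=B=0$ | $(+,-,-)$ | $(+,+,+)$ |

Table 1: Signs of $(A_j^+,A_j^-,B)$ in block $j$

At interior positions $u=0$, and at the two ends $u=\delta$. By (B1), $\tilde H$ always has the sign of $H(x)$. For $i\ne j$, the functions $A_i^\pm$ have the sign of $j-i$ on block $j$ and modulus at least $1/2-2\eta\delta$. So exactly $n+2$ hyperplanes are active at each point, and their gradients are independent.

Let $\mu^\pm$ and $\nu$ be the multipliers of $A_j^\pm$ and $B$. Comparing the $x$-, $y$- and $u$-components of the gradients gives

$$\lambda_{\tilde H}=e_j\lambda_H(x),\qquad \mu^++\mu^-=1,\qquad e_jF(x)+\eta(\mu^+-\mu^-)+\nu=0 .$$

At both ends $F(x)=0$ by (B1). Thus $(\mu^+,\mu^-,\nu)$ equals $(1,0,-\eta)$ for $k=1$ and $(0,1,\eta)$ for $k=T$.

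At interior positions $\nu=0$. Since $T$ is even, (B2) gives $(-1)^ke_jF(x)\ge3\eta$ for both directions of traversal. Hence $\mu^\pm=\frac12(1\mp e_jF(x)/\eta)$ have modulus at least one, and $\mu^+$ has the sign $(-1)^{k+1}$, opposite to that of $\mu^-$.

This proves the signs in Tab. 1. They match within each block and between consecutive blocks. The signs of the $\tilde H$ match within a block because $x$ follows a track for $e_jc$. They match between blocks because $x$ stays fixed while $e_j$ changes sign. So we have a track.

Finally, assign the new coefficient $\alpha=-1$ to $A_2^+,\dots,A_m^+$, the coefficient $+1$ to $A_1^-,\dots,A_{m-1}^-$, and $0$ to all other hyperplanes. At the first and last point, the hyperplanes with nonzero coefficient have modulus at least $2\eta\delta$. At every other point, the weighted sum of multipliers has sign $(-1)^k$ and modulus at least one. Passing to the objective $y/(m+1)$, which lies in $[0,1]$ on the track, gives (B1) and (B2). □

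**Theorem 1**

*i) For even $m\ge2$ and $r\ge1$, one has $R\big(2r-1,\ r(2m+1)-m-1\big)\ge m^r$.*

*ii) There are problems (1) satisfying LIKQ, with $2r-1$ variables, $5r-3$ kinks and rational data of encoding length polynomial in $r$, on which Algo. 1 produces at least $2^r$ iterates.*

*iii) Uniformly for $s\ge n\ge2$, one has $\log R(n,s)=\Theta\big(n\log(2s/n)\big)$.*

*Proof* i) On the real line, take $H_j=x-j$ for $1\le j\le m$ and $c=x/(m+1)$. Put $\alpha_{H_j}=(-1)^j$ for $1<j<m$ and zero otherwise. Then $1,\dots,m$ is a $\frac12$-balanced track. Apply Lemma 3 $r-1$ times, and then Lemma 2.

ii) For $m=2$, every coefficient of the arrangement has $O(r)$ bits. The quantities in the strict inequalities of Lemma 2 are quotients of determinants of these data. Hence perturbations and parameters $q,w_i$ of size $2^{-\mathrm{poly}(r)}$ are admissible. General position amounts to the nonvanishing of a product of $2^{O(r)}$ determinants. This nonzero polynomial cannot vanish on a grid with more values per coordinate than its degree. So a suitable perturbation has polynomial encoding length.

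iii) The upper bound is Lemma 1. If $s\ge20n$, use i) with $r=\lceil n/2\rceil$ and the largest even $m\le s/(3n)$, which satisfies $m\ge s/(5n)$. If $s<20n$, use $m=2$ and $r=\lceil n/6\rceil$. □

The rule itself is responsible for these long runs. In Lemma 2, we can arrange that the minimizer $p=\nabla c/q$ of the smooth part lies on no kink, and then choose the $w_i$ much smaller. At any iterate on a kink, we then have $f(p)<f(x_k)$, and every negative subgradient points to the side of $p$ for all active kinks. By Lemma 1 i), at least one active sign differs from that of $p$. A rule that enters the next polyhedron along a negative subgradient thus corrects a sign in each step and spoils none. It needs at most $s+1$ iterates on the same problem.

### 3.3 Fixed Dimension

Lemma 3 spends two dimensions on each factor $m$. To spend only one, we let periodic families of hyperplanes supply the alternating multipliers.

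A track $x_1,\dots,x_T$ is called *$(C,m,\Lambda)$-periodic* if $T$ is odd, $c(x_1)=0$, $c(x_T)=1$, and its family has the form $\mathcal H=\mathcal F\cup\{g+i:g\in\mathcal G,\ i\in\mathbb Z\}$, where

- (P1) $|\mathcal F|\le Cm$, $|\mathcal G|\le C$, and each $g\in\mathcal G$ varies by at most $Cm$ on the track;
- (P2) the sums $F_k=\sum_{g\in\mathcal G,\,i\in\mathbb Z}\lambda_{g+i}(x_k)$ satisfy $(-1)^kF_k>\Lambda$ for all $k$;
- (P3) some nonconstant affine function $\psi$ is nonpositive on the track and vanishes at $x_1$ and $x_T$.

**Proposition 1** *For each $n\ge2$ there is a constant $C_n$ such that, for all integers $m\ge1$ and all $\Lambda\ge1$, there is a $(C_n,m,\Lambda)$-periodic track in $\mathbb R^n$ of length at least $m^{n-1}$.*

*Proof* For $n=2$, use coordinates $(t,u)$, the objective $(t-1)/(2m)$, and

$$\mathcal G=\{u\},\qquad \mathcal F=\{t-k-(-1)^kMu:1\le k\le2m+1\}.$$

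The points $(k,0)$ form a track with $F_k=(-1)^kM/(2m)$. Take $M>2m\Lambda$ and $\psi=u$.

Now let a $(C_n,m,20m\Lambda)$-periodic track in $\mathbb R^n$ be given. In the coordinates $(x,y)\in\mathbb R^{n+1}$, we build an infinite track for the objective $y$ that is invariant under the shift $y\mapsto y+1$. Each period consists of a copy of the old track and a return route with two *legs* and three *corners*.

Whenever we add a hyperplane depending on $y$, we also add all its shifts and call them a *class*. In counts of hyperplanes, the implied constants depend only on $n$. Small parameters may depend on all earlier choices. We write $H'(v)=\nabla H^\top v$.

*Step 1: The copy.* Choose $\epsilon\in(1/20,1/10)$ with $\nabla g\ne\epsilon\nabla c$ for all $g\in\mathcal G$, and put $S=y-\epsilon c(x)$. Take the members of $\mathcal F$, regarded as independent of $y$, and the classes $S+\mathbb Z$ and $g+S+\mathbb Z$ for $g\in\mathcal G$.

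At $p_k=(x_k,\epsilon c(x_k))$, the old multipliers are multiplied by $\epsilon$, and $S$ has the multiplier $1-\epsilon F_k$. By (P2), this multiplier alternates in sign and is positive for $k=1$ and $k=T$. Hence $p_1,\dots,p_T$ is a track.

*Step 2: The route.* Choose small closed balls $U$ and $U'$ near $x_T$ and $x_1$, contained in the old forward polyhedron of $x_T$ and the old backward polyhedron of $x_1$. Let $Q$ be the convex hull of the old track and these balls.

By (P3), $\nabla\psi$ and $\nabla c$ are independent. We can thus move the centers of the balls, keeping $c$ fixed, to points $b_0,b_2$ with $\psi(b_0)=\psi(b_2)>\max_Q\psi$. The line through these points misses $Q$. We keep $U,b_0$ so close to $x_T$ that only members of $\mathcal F$ through $x_T$ pass between them, and that $c$ and all $g\in\mathcal G$ vary by less than one there. We do the same for $U',b_2$ at $x_1$.

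Fix a generic height $y^*$ near $1/2$. Perturb $b_0,b_2$ so that the segment $[b_0,b_2]\times\{y^*\}$ crosses the hyperplanes one at a time and has its ends on none. Replace $\psi$ by an affine function that vanishes on the perturbed line and is negative on $Q$.

By (P1), there are $O(m)$ crossings. Adding at most three slight tilts of $\psi=0$ that miss $Q$, we make their number $2\kappa+1$ with $\kappa\ge1$. All hyperplanes introduced so far are called *ordinary*.

Choose $e\in\mathbb R^n$ with $c'(e)=0$ and $\psi'(e)=1$. Take $b\in[b_0,b_2]$ between crossings $\kappa+1$ and $\kappa+2$, and put $b_1=b+\theta e$. The two legs are the segments

$$(b_0,y^*-\gamma-\gamma^2)\to(b_1,y^*-\gamma),\qquad (b_1,y^*+\gamma)\to(b_2,y^*+\gamma+\gamma^2).$$

For small $\theta,\gamma>0$, they have $\kappa+1$ and $\kappa$ ordinary crossings, respectively.

Parametrize the broken line $b_0b_1b_2$ by $c$. Independently of $\theta$ and $\gamma$, fix $\kappa$ parameter values that separate the crossings on the first side. Fix $\kappa$ further values on the second side, one in the gap before each crossing. Pair the values of the two sides. For the $i$-th pair, let $E_i=\psi-\ell_i\circ c$, where the affine function $\ell_i$ makes $E_i$ vanish at both points.

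The coefficients of $\ell_i$ are proportional to $\theta$. Thus $E_i$ is negative on $Q$ for small $\theta$. It is also negative at $b_0,b_2$ and positive at $b_1$. We add the hyperplanes $E_i$. Along each leg, they alternate with the ordinary ones.

*Step 3: The legs.* Let $\rho$ be the vector from the start of a leg to its end. Put $\omega=(e,\Gamma\gamma^2)$ for the first leg and $\omega=(-e,\Gamma\gamma^2)$ for the second. For a crossed hyperplane $H$, consider the quotient $H'(\omega)/H'(\rho)$ as first $\gamma$ and then $\theta$ tends to zero. For ordinary $H$, it has a finite limit independent of $\Gamma$. For $H=E_i$, it tends to $+\infty$.

We can therefore fix $\Gamma$, $\theta$ and $\gamma$, in this order, so that the quotient is below $\Gamma$ for ordinary $H$ and above $\Gamma$ for the $E_i$. The vectors

$$\xi_H=\nabla y-\frac{\gamma^2}{H'(\rho)}\nabla H\in\rho^\perp$$

satisfy $\xi_H^\top\omega=\gamma^2\big(\Gamma-H'(\omega)/H'(\rho)\big)$. These numbers alternate in sign along the leg.

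The space $W=\{\rho,\omega\}^\perp$ has dimension $n-1\ge1$. The $x$-components of $\rho$ and $\omega$ are independent, so $W$ has a basis $v_1,\dots,v_{n-1}$ of vectors $\nabla y+O(\gamma^2)$, where the constant is independent of $\gamma$. Put $v_n=-\sum_{i<n}v_i$, and choose $\zeta\in\rho^\perp$ with $\zeta^\top\omega=1$.

For small $\tau>0$, add the classes of the functions $h_1,\dots,h_n$ that vanish on the leg and have gradients $v_i+\tau\zeta$. These gradients form a basis of $\rho^\perp$. Over the bounded region of interest, $h_i=0$ stays within $O(\gamma^2)$ of the height of its leg. With $\gamma$ taken small enough, these classes miss the other leg and the copy of $Q$ in $S=0$.

At the crossing with $H$, the multiplier of $H$ is $\gamma^2/H'(\rho)$, which has the sign of $H$ beyond the crossing. Expanding $\xi_H$ in the new basis gives

$$\lambda_{h_i}=\frac{\xi_H^\top\omega}{n\tau}+O(1)\qquad(\tau\to0).$$

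For small $\tau$, all these multipliers alternate, so the crossings of each leg form a track. We also take $\tau$ so small that the multiplier of $\hat h=h_1/\partial_yh_1$ exceeds $m\Lambda+|\lambda_H|$ in modulus at every crossing.

*Step 4: The corners.* Add functions $B_0,B_1,B_2$, independent of $y$, with $B_i(b_i)=0$. We take them as small generic perturbations of

$$c-c(b_0),\qquad \psi-\psi(b_1),\qquad c(b_2)-c .$$

Each $B_i$ is negative on the old track and at the other two points $b_j$. Moreover, $B_0$ vanishes at an interior point $a$ of $U$, and $B_2$ vanishes at an interior point $a'$ of $U'$. Apart from these two cases, the $B_i$ are negative on both balls.

Every earlier hyperplane $H$ has a nonzero $x$-gradient. By genericity, $\nabla y,\nabla B_i,\nabla H$ are therefore independent, and distinct hyperplanes in the region of interest have distinct traces on $B_i=0$.

The three corners are the following segments, contained in $B_0=0$, $B_1=0$ and $B_2=0$:

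- from $(a,\epsilon c(a))$ to the start of the first leg;
- from the end of the first leg to the start of the second;
- from the end of the second leg to $(a',1+\epsilon c(a'))$.

Each of the six endpoints lies in the closure of the forward polyhedron of the preceding track piece, or of the backward polyhedron of the following piece. Besides $B_i$, the hyperplanes through it are either one member of the class of $S$ or the functions $h_1,\dots,h_n$ of one leg. Together with $\nabla B_i$, their gradients are independent.

We can thus move each endpoint slightly within $B_i=0$ so that all other hyperplanes have there the signs of that polyhedron. We do this generically, so that the corners cross hyperplanes one at a time. Each corner has $O(1)$ crossings. Indeed, it crosses $O(1)$ members of each class, no $E_i$, and at most $n+3$ other hyperplanes.

On each corner, mark the endpoints and the crossings. If necessary, mark one more point to make their number even. At the marked points, prescribe the forward signs $+,-,\dots,+,-$ for $B_i$. For a crossed hyperplane $H$, prescribe its sign beyond the crossing.

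It remains to realize these signs by multipliers. At a marked point $p$, let $\xi=\pm\nabla B_i\pm\nabla H$ carry the prescribed signs. Here and below, $H$ is omitted if none is crossed. Let $l\ge1$ be $n+1$ minus the number of hyperplanes through $p$. Choose vectors $t_1,\dots,t_l$ with sum zero that span a complement of $\operatorname{span}(\nabla y,\nabla B_i,\nabla H)$.

Add the classes of functions $D_1,\dots,D_l$ that vanish at $p$ and have gradients $\nabla y+\beta(t_j-\xi)$, with $\beta>0$. The active gradients at $p$ now form a basis, and

$$\nabla y=\frac1l\sum_{j=1}^l\nabla D_j+\beta\xi .$$

So $p$ is regular and has the prescribed signs.

Join all the points constructed, and their shifts, in order. This polygon has finitely many edge directions, and $y$ increases strictly along each. For small $\beta$, so does every $D_j$. Hence $D_j$ is negative before $p$ and positive after it, in agreement with its positive multiplier. The polygon is therefore an infinite track.

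*Step 5: The new data.* One period contains $T$ points of the copy, $4\kappa+1$ points on the legs and an even number of corner points. Its length is even. Number the points so that $p_k$ has index $k$.

Let the new set $\mathcal G$ consist of the functions $g+S$, one function $\pm\hat h$ for each leg, and the three functions $\pm\beta'B_i$. Take $\beta'>0$ so small that the nonzero integer translates of $\beta'B_i$ miss the polygon.

On the copy, the sum in (P2) is $\epsilon F_k$. On a leg, it is dominated by the multiplier of $\pm\hat h$. On a corner, it is dominated for small $\beta'$ by the multiplier of $\pm\beta'B_i$, which has modulus $\beta/\beta'$. Each dominant multiplier alternates along its piece. We can thus choose the five signs so that the sum at index $k$ has sign $(-1)^k$ and modulus greater than $m\Lambda$.

Finally, keep $m$ periods, from a point of odd index on the middle corner to its $m$-th shift. This track has odd length at least $mT$. Normalizing the objective to $[0,1]$ divides the multipliers by $m$, which gives (P2). The function $B_1$ gives (P3).

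Let the new $\mathcal F$ consist of the remaining hyperplanes that vanish at some point of this track. There are $O(m)$ that are independent of $y$, and $O(m)$ from each of $O(1)$ classes. Every member of the new $\mathcal G$ varies by $O(m)$. This gives (P1) and completes the induction. □

**Theorem 2** *For every fixed $n\ge2$, one has $R(n,s)=\Omega(s^{n-1})$ and $R(n,s)=O(s^n)$.*

*Proof* By (P1), at most $C_nm+C_n(C_nm+1)$ hyperplanes vanish at points of the track in Prop. 1. Apply Lemmas 1 and 2. □

## 4 Reflection in the Plane

Consider a run with $n=2$ and $T\ge2$. We call the indices $k\le T-1$ its *steps*. Move the origin to a point on no kink with $f(0)<f(x_{T-1})$. Each kink is then a line $a^\top x=1$, which we identify with the vector $a$.

Let $d(P,p)$ be the number of kinks separating a polyhedron $P$ from a point $p$ that lies on no kink. By Lemma 1 i),

$$f(p)<f(x_k)\quad\Longrightarrow\quad d(P_k,p)\le d(P_{k-1},p). \tag{2}$$

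Indeed, at most two signs are reversed, and at least one of them disagrees with $p$ beforehand. In particular, the *level* $\ell_k=d(P_k,0)$ is nonincreasing.

A step that lowers the level is a *drop*, and there are at most $s$ drops. Every other step is an *exchange*. At an exchange, one line $a$ *leaves* the set of lines separating the current polyhedron from the origin, and one line $b$ *enters* it.

The cone opposite to $K_k$ is then $\{x:a^\top x\le1\le b^\top x\}$. It lies on one side of the line $\mathbb Rx_k=\{x:(b-a)^\top x=0\}$. We call the exchange *positive* if this is the counterclockwise side, and *negative* otherwise. Order the points of each kink counterclockwise around the origin. Since later iterates avoid $K_k$, we have:

> (O) On each kink, all later iterates lie after a positive exchange on that kink, and before a negative one.

Fix $1\le L\le s$ and consider the *phase* of consecutive steps with $L/3<\ell_k\le\ell_{k-1}\le L$. Let $V$ be the set of points of its positive exchanges. Let $d_b$ be the number of its drops on the line $b$. Then $\sum_bd_b\le L$.

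**Lemma 4** *Among the pairs of consecutive members of $V$ on a line $b$, at most $d_b+2$ have the property that $b$ enters at both or leaves at both.*

*Proof* Discard the last pair on $b$ and all pairs with a drop on $b$ between their members. Suppose that two pairs with the stated property remain, at times $k_1<k_2\le k_3<k_4$. Let $k_5$ be the time of the next member of $V$ on $b$.

Choose $p\in P_{k_5}$ close to $x_{k_5}$ such that $\mathbb Rp$ contains no intersection point of kinks. Let $\hat p$ be the intersection of $\mathbb Rp$ with $b$. By (O), $\hat p$ lies after $x_{k_1},\dots,x_{k_4}$ and before all earlier negative exchanges on $b$. By convexity, $f<f(x_{k_4})$ on $[0,p]\cup[0,\hat p]$. The polygon through $x_1,\dots,x_{k_4}$ avoids this set, because $f\ge f(x_{k+1})$ on $[x_k,x_{k+1}]\subset\overline P_k$.

Successive visits to $b$ alternate between entering and leaving. Between the members of either pair there is thus at least one more visit, and all such visits are negative exchanges. The stretches of the polygon up to the first of these visits and from the last of them lie on opposite sides of $b$. Each stretch joins points of $b$ on opposite sides of $\hat p$, so each crosses $\mathbb Rp$.

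The stretch on the far side of $b$ crosses at some $tp$ with $t>1$. The stretch on the side of the origin crosses at some $tp$ with $t<0$. We use the far stretch of the first pair and the near stretch of the second. This gives $k_1\le i<j<k_4$ such that $P_i$ meets the ray beyond $p$ and $P_j$ meets the ray opposite to $p$. Counting kinks along $\mathbb Rp$ yields

$$d(P_i,p)=\ell_i-\ell_{k_5}<\tfrac23L<\ell_j+\ell_{k_5}=d(P_j,p).$$

This contradicts Eq. (2). □

**Lemma 5** *One has $|V|=O(sL^{1/3})$.*

*Proof* From each $v\in V$, draw an *edge* counterclockwise along the entering line. It ends at the next member of $V$ on that line if the line leaves there, and otherwise extends to infinity. If $v$ is not the end of such an edge, also draw the clockwise ray from $v$ along its leaving line.

The edges join into *chains*. On a line $b$, the bounded edges are disjoint, and there are at most $d_b+4$ rays by Lemma 4. So a point of $b$ lies in at most $d_b+5$ edges contained in $b$.

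At an exchange, $(b-a)^\top x$ changes from negative to positive in the counterclockwise direction. Over any angular range smaller than $\pi$, a chain is therefore given by $\phi=1$ for a convex, positively homogeneous, piecewise linear function $\phi$.

Now form a graph on the $s$ vectors representing the kinks. For each $v\in V$, join its two lines by a straight segment. This segment lies in $\{\xi:\xi^\top v=1\}$ and contains no third vertex, by LIKQ. Let $X$ be the number of crossing pairs of segments.

Suppose that the segments of $v$ and $v'$ cross at $\xi$. Then $\xi^\top v=\xi^\top v'=1$, and we may assume that $v'$ lies counterclockwise from $v$. Follow the chain of $v$ forward and the chain of $v'$ backward through the sector between them.

On $[v,v']$, the convex function of the first chain starts at one and increases strictly. That of the second chain decreases strictly to one. Hence the chains meet at a point $v^*$ inside the triangle with vertices $0,v,v'$, along edges on two different kinks. Every kink separating $v^*$ from $0$ also separates $v$ or $v'$ from $0$. So there are at most $2L$ such kinks. We charge the crossing to this ordered pair of edges.

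No pair of edges is charged twice. Suppose that distinct crossings $(v_1,v_1',\xi_1)$ and $(v_2,v_2',\xi_2)$ had the same charge. Then $v_1,v_2$ lie on one chain, within an angle less than $\pi$ of each other, and so do $v_1',v_2'$. The line $\xi_1^\top x=1$ supports these chain pieces strictly at $v_1$ and $v_1'$. Thus $\xi_1^\top v_2\le1$ and $\xi_1^\top v_2'\le1$, with at least one strict inequality. As $v^*$ is a positive combination of $v_2$ and $v_2'$, we obtain $\xi_1^\top v^*<\xi_2^\top v^*$. Symmetry gives the opposite inequality, a contradiction.

Only $O(sL)$ intersection points of kinks are separated from $0$ by at most $2L$ kinks. To see this, use the sampling argument of [3] and keep each kink with probability $1/(2L+1)$. The resulting cell of $0$ has at most $s/(2L+1)$ vertices in expectation. Each point in question is one of them with probability at least $1/(e(2L+1)^2)$.

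Summing over the ordered pairs of kinks $b,b'$ that meet in these points gives

$$X\le\sum(d_b+5)(d_{b'}+5)\le L^2+10sL+O(sL)=O(sL).$$

By the crossing lemma [1], a simple graph with $s$ vertices and $|V|\ge4s$ edges has $\Omega(|V|^3/s^2)$ crossings in every drawing. The assertion follows. □

For even $s$, let $h(s)$ be the maximal number of *halving lines* of $s$ points in the plane with no three collinear. These are the lines through two of the points that have $(s-2)/2$ points on each side.

**Theorem 3** *One has $R(2,s)=O(s^{4/3})$, and $R(2,s)\ge h(s)$ for even $s$.*

*Proof* By symmetry, Lemma 5 also bounds the negative exchanges. Every exchange has level at least one, so it belongs to a phase with $L=s/3^j\ge1$. Summing over $j$ and adding the drops gives the upper bound.

For the lower bound, take points $(\alpha_i,\beta_i)$ with $h(s)$ halving lines and, after a rotation, distinct $\alpha_i$. Consider the functions $H_i(t,u)=u-\alpha_it-\beta_i$ and the objective $t$. Halving lines correspond to the points where the $(s/2)$-th and the $(s/2+1)$-th lowest of the lines $H_i=0$ meet.

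Such a point is regular, and its two multipliers have opposite signs. Its backward and forward polyhedra are thus the adjacent components of the region that lies above exactly $s/2$ lines. Ordered by $t$, these $h(s)$ points form a track, and Lemma 2 applies. □

Tóth [13] proved $h(s)\ge s\,e^{\Omega(\sqrt{\log s})}$. Hence the reflection method can need superlinearly many steps already for two variables.

## 5 Conclusion and Outlook

Convexity, LIKQ and the absence of nesting do not make signature reflection a polynomial method. Its worst case on the problems (1) is $(2s/n)^{\Theta(n)}$, and in fixed dimension the bound obtained by counting polyhedra is too large by at most a factor $O(s)$. These are statements about exact arithmetic. Some steps in our examples are very short, and a positive stopping tolerance could end such a run before the minimizer is reached.

The exact exponent in fixed dimension remains open. For $n\ge3$ it lies between $n-1$ and $n$. In the plane, every upper bound for the reflection method is also one for halving lines. Dey's bound for halving lines was recently improved to $O(s^{4/3-\varepsilon})$ for some $\varepsilon>0$ in [11]. Our proof does not transfer this improvement, because a run need not stay on one level of the arrangement. It would be interesting to decide whether $R(2,s)=O(h(s))$.
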